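# A RANDOMIZED SUBQUADRATIC STRONGLY POLYNOMIAL ALGORITHM FOR MINIMUM COST FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimum cost flow problem with arbitrary real costs, capacities and demands on a connected network with $|E|$ arcs. The best strongly polynomial bound, due to Orlin, is $|E|^2$ up to logarithmic factors. We give a randomized algorithm which always returns an exact solution and needs $O(|E|^{2-1/400})$ arithmetic operations and comparisons in expectation. The algorithm follows a sequence of complementarity targets, measured by ranks in adaptively chosen lists of magnitudes.

## 1. Introduction

Let $(V,E)$ be a connected digraph with real costs $c_{ij}$, capacities $u_{ij}\ge0$ and demands $b_v$ of sum zero. The minimum cost flow problem is

$$
\begin{array}{llll}
(P)&\min&\sum_{(i,j)\in E}c_{ij}x_{ij},\\
&\text{subject to}&\sum_{(i,v)\in E}x_{iv}-\sum_{(v,j)\in E}x_{vj}=b_v&\text{for }v\in V,\\
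&&0\le x_{ij}\le u_{ij}&\text{for }(i,j)\in E.
\end{array}
$$

We count arithmetic operations and comparisons, and make no assumption on the sizes of the data.

Masuzawa, Mizuno and Mori [16] solved $(P)$ by an interior point method which drives the products of flows and reduced costs along a sequence of targets. Their bound contains the logarithm of the largest datum, and they pointed to the difficulty of removing it. For integer data of polynomial size, $(P)$ can now be solved in almost linear time [7] and even in nearly linear time [22].

Strongly polynomial bounds have not kept pace. Tardos [20] gave the first one, and Orlin [17] obtained $O(|E|\log|V|(|E|+|V|\log|V|))$. The strongly polynomial interior point methods of Vavasis and Ye [21] and Allamigeon et al. [2] are slower on $(P)$. So are the recent strongly polynomial methods for general linear programs (see [14]). Dadush, Orlin, Sidford and Végh [9] used the fast integer algorithms to improve strongly polynomial bounds for structured maximum flow problems. We know of no published improvement of Orlin's exponent for $(P)$, even for sparse networks.

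In this paper we solve $(P)$ by a Las Vegas algorithm with $O(|E|^{2-1/400})$ expected operations. For $|E|=O(|V|)$ the bound is polynomially smaller than $|V|^2$. We have not optimized the exponent.

For each arc we keep upper bounds on its optimal flow and on its optimal reduced cost. The bounds are taken from two decreasing lists, each of length $O(|E|/t)$ for a parameter $t$. Where [16] prescribes a product for each arc, we prescribe the sum of the positions of its two bounds. Raising this target by one splits into subproblems on almost disjoint minors of the network. We solve these with an average of $t^{20/21+o(1)}$ operations per arc, and this gives the saving.

Several ingredients come from earlier work. Deletion and contraction by proximity go back to [20, 17], and layers of magnitude to [21]. Section 4 is modelled on the $\ell_1$ interior point methods of [7, 6, 5] and uses their data structures, together with the barycentric spanners of [3]. Section 3 adapts constructions of Räcke [18] and Mądry [15]. We also use the real-weight shortest path algorithm of Hair, Li, Li and Zhang [11].

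Section 2 states the algorithm. Sections 3 to 5 treat problems which contain few real numbers. Section 6 turns an approximate solution into valid bounds. Section 7 solves the subproblems, and Section 8 counts the operations.

## 2. The algorithm

We first remove the capacities. Replace each arc $(i,j)$ by a node of demand $u_{ij}$, entered from $i$ at cost $c_{ij}$ and from $j$ at cost $0$, and subtract $u_{ij}$ from $b_j$. As in [16], add an artificial node, joined to all nodes in both directions at cost $\|c\|_1+1$. Renaming the data, we obtain a problem

$$(T)\qquad \min\ c^tx\quad\text{subject to}\quad Ax=b,\ x\ge0$$

on a network $G$. It has an optimal solution. This solution solves $(P)$ if it avoids the artificial node, and otherwise $(P)$ is infeasible.

The letter $A$ always denotes the incidence matrix of the network at hand. For a potential $y$ we write $c^y=c-A^ty$, so that $c^y_{ij}=c_{ij}+y_i-y_j$. Let $N=O(|E|)$ be ten times the number of nodes and arcs of $G$. We assume that $N$ is large, and put

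$$t=\lceil N^{1/18}\rceil,\qquad \alpha_0=\|b\|_1+1,\qquad \beta_0=\|c\|_1+1.$$

For the analysis, fix an optimal flow $x^*\le\alpha_0$ and optimal reduced costs $s^*\le\beta_0$. Basic solutions satisfy these bounds.

The algorithm keeps bounds $\bar x\ge x^*$ and $\bar s\ge s^*$. They are *separated at* $(\alpha,\beta)$ if every arc has $\bar x_e\le\alpha$ or $\bar s_e\le\beta$. It also keeps *levels* $\alpha_0>\dots>\alpha_I=0$ and $\beta_0>\dots>\beta_J=0$ with

$$(1)\qquad \alpha_{i+1}\le\Gamma^{-12}\alpha_i,\qquad \beta_{j+1}\le\Gamma^{-12}\beta_j\qquad(i,j\ge0),$$

where $\Gamma=N^{O(1)}$ is fixed in Section 7. We extend both lists to all integer indices by repeating their first and last terms. The $k$-th target is:

$$(2)\qquad\text{the bounds are separated at }(\alpha_i,\beta_j)\text{ whenever }i+j=k.$$

For $i+j=k+1$, the *cell* $(i,j)$ is the following minor of $G$. Contract the arcs with $\bar s_e\le\beta_{j+1}$, delete the other arcs with $\bar x_e\le\alpha_{i+1}$, and drop isolated nodes. In a contraction we add up the demands and reduce the costs by a potential which makes a spanning forest of the contracted arcs costless. By (2), each arc of the cell satisfies

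$$(3)\qquad \alpha_{i+1}<\bar x_e\le\alpha_{i-2},\qquad \beta_{j+1}<\bar s_e\le\beta_{j-2}.$$

The procedure of Section 7 has two possible outcomes on a cell. It may *settle* the pair $(\alpha_i,\beta_j)$, by returning for each arc of the cell a true statement $x^*_e\le\alpha_i$ or $s^*_e\le\beta_j$. Otherwise it proposes a new level compatible with (1).

**Step 1:** Let $I=J=k=1$, and let $\bar x_e=\alpha_0$ and $\bar s_e=\beta_0$ for all $e$.

**Step 2:** If $k=I+J$, stop.

**Step 3:** Process the cells with $1\le i\le I$, $1\le j\le J$ and $i+j=k+1$. Skip a cell if its pair of values $(\alpha_i,\beta_j)$ was settled earlier. Leave this step as soon as a level is proposed.

**Step 4:** Lower the bounds according to the statements obtained. If a level was proposed, insert it. Otherwise increase $k$ by 1. Go to Step 2.

An insertion can only increase the value with a given index, so it preserves (2). An increase of $k$ also preserves (2). Indeed, pairs with $i\le0$ or $j\le0$ are trivial, and pairs with $i>I$ or $j>J$ occurred in the previous target. At termination the bounds are separated at $(0,0)$. Section 8 recovers a flow from this.

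We use the following results for networks with $n\le N$ arcs. A network with fewer than $t$ arcs is counted as having $t$ arcs.

**(F1)** A minimum cost flow problem with integer data of size $N^{O(1)}$, and its dual, can be solved in $nN^{o(1)}$ operations [7].

**(F2)** A feasible system of $n$ inequalities $y_j-y_i\le c_{ij}$ with real $c_{ij}$ can be solved in $nN^{o(1)}$ operations [11, Theorem 1.1].

**(F3)** A problem of type $(T)$ with real data and $\nu$ nodes can be solved in $\nu(n+\nu)N^{o(1)}$ operations [17].

**(F4)** Let $W$ be the cycle space $\ker A$ or the cut space $\operatorname{im}A^t$. Let $g$ and $\ell>0$ be arc vectors with $|g_e|,\ell_e,1/\ell_e\le N^{O(1)}$, and put $\|z\|_\ell=\sum_e\ell_e|z_e|$. For some $\lambda=N^{o(1)}$ there is a deterministic data structure, built in $n\lambda$ operations, which supports the following requests in amortized time $\lambda$ each.

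- Change an entry of $g$ or $\ell$.
- Return $g^tv$ for an implicitly held $v\in W$ with $\|v\|_\ell\le1$ and $g^tv\le\lambda^{-1}\min\{g^tz:z\in W,\|z\|_\ell\le1\}$.
- Read an entry of $v$, or of an accumulated vector which is initially zero.

For a fixed $\epsilon\in(0,1)$, it can also add $\eta v$ with $|\eta|\le1$ to the accumulated vector in amortized time $\lambda/\epsilon$. In doing so it lists every arc whose entry has moved by more than $\epsilon/\ell_e$ since that arc was last listed.

These are the minimum ratio cycle structure of [6] and the minimum ratio cut structure of [5]. They hold $v$ as a few tree paths or as a subtree, and apply it through dynamic trees.

Each randomized routine can be made to succeed with probability $1-N^{-10}$. Until Section 8 we assume that all of them succeed.

For data $(b,c)$ on any network, call $(x,y)$ an *$(\alpha,\beta)$-solution* if

$$x\ge0,\qquad\|Ax-b\|_1\le\alpha,\qquad c^y\ge-\beta,\qquad c^y_e\le\beta\ \text{ whenever }x_e>0.$$

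**Lemma 1** *If $(x,y)$ and $(x',y')$ are $(\alpha,\beta)$-solutions and $x_e>\alpha$, then $c^{y'}_e\le2N\beta$.*

**Proof:** We may assume $x'_e=0$. Decompose $x-x'$ conformally into paths and cycles. The paths carry at most $\alpha$ in total. Hence $e$ is a forward arc of a cycle whose forward arcs lie in the support of $x$ and whose backward arcs lie in that of $x'$. Evaluated with $y$, the cost of this cycle is at most $N\beta$. Evaluated with $y'$, it is at least $c^{y'}_e-N\beta$. □

## 3. A random spanning forest

The next lemma will give potentials under which few reduced costs are large.

**Lemma 2** *There is $L=N^{o(1)}$ such that, in $nN^{o(1)}$ operations, we can sample a spanning forest $T$ with the following property. For each fixed arc set $X$, with probability at least $1/2$, at most $L|X|$ fundamental cycles of $T$ meet $X$.*

**Proof:** We treat each component separately, ignore directions, and allow arc weights $u$, initially 1. Let $\partial(T,X)$ be the set of arcs joining different components of $T-X$. If the fundamental cycle of an arc meets $X$, that arc lies in $X\cup\partial(T,X)$. By Markov's inequality it suffices to obtain $\mathbf E\,u(\partial(T,X))\le N^{o(1)}u(X)$.

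For an arc $e$ of a spanning tree, let its *load* be the weight of its fundamental cut, and let $\rho_e$ be the load divided by $u_e$. Put $\rho_e=0$ off the tree. For a positive probability vector $w$, take lengths $w_e/u_e$, replace $e$ by $\lceil nw_e\rceil$ copies, and compute a low stretch spanning tree [1]. Then $\sum w_e\rho_e$ equals the $w$-average stretch, so it is at most some $\lambda_0=(\log N)^{O(1)}$.

Let $r=2^{\lceil\sqrt{\log N}\rceil}$ and $\rho'_e=\min(\rho_e/(2\lambda_0r),1)$. Compute $r\lceil\log N\rceil$ trees in turn. Each time take $w_e=(w'_e+1/n)/2$, where the probability vector $w'$ is proportional to $2^{\sum\rho'_e}$, summed over the earlier trees. The normalizing sum grows by a factor of at most $1+1/r$ per tree. Hence for every $e$ the average of $\min(\rho_e,2\lambda_0r)$ over the trees is $O(\lambda_0)$. Each tree has $\sum\rho_e\le2\lambda_0n$, and so has at most $n/r$ *heavy* arcs with $\rho_e>2\lambda_0r$.

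Pick one of the trees at random. Its *portals* are the ends of the heavy arcs and the branch nodes of the subtree spanning these ends. If there is no heavy arc, take one arbitrary portal. From each path between consecutive portals remove an arc of least load. The remaining forest $F$ has no heavy arc, and each of its $O(1+n/r)$ components has one portal.

For $e\in F$, let $S_e$ be the part of its component which $e$ cuts off from the portal. In the tree, $S_e$ is bounded by $e$ and at most one other arc, whose load is no greater. So the cut around $S_e$ weighs at most twice the load of $e$. Let $X'$ be the union of $X$ and these cuts for $e\in X\cap F$. Then $\mathbf E\,u(X')=O(\lambda_0)u(X)$.

Contract $F$ and apply the sparsification of Benczúr and Karger [4]. It leaves $O((1+n/r)\log N)$ arcs with unbiased weights $u'$, and preserves all cuts within a factor 2. Recursively sample a tree $T'$ there, and let $T=F\cup T'$.

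If an arc outside $X'$ has both ends in one component of $F$, they are joined in $F-X$. If its ends lie in different components, each is joined to its portal in $F-X$. Therefore

$$u(\partial(T,X))\le u(X')+2u'(\partial(T',X')).$$

There are $O(\sqrt{\log N})$ levels of recursion, and each loses a factor $O(\lambda_0)$ in expectation. □

## 4. An interior point method for few real numbers

Let $W$ be the cycle space or the cut space of a network with $n$ arcs. Let $p$ be real, and let $q$ be integral with $\|q\|_1\le Q$, where $1\le Q\le N^{O(1)}$. We consider the system

$$(4)\qquad \xi\in p+W,\quad \sigma\in q+W^\perp,\quad \xi\ge0,\quad\sigma\ge0,\quad \xi^t\sigma=0,$$

and assume that it has a solution. In the *cycle case*, $\xi$ is a flow and $\sigma$ a reduced cost. There we assume that $p$ is supported on arcs leaving one node, the *root*. In the *cut case* the roles of $\xi$ and $\sigma$ are exchanged.

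Given $\alpha\ge0$, call $\sigma$ *admissible* if it is integral, $\sigma\le Q$, and it is part of a solution of (4) with $p$ replaced by some $p'$ satisfying $\|p'-p\|_1\le\alpha$. A basic solution of (4) gives an admissible $\sigma$. For an arc set $C$, put $W_C=W+\mathbb R^C$.

**Lemma 3** *We can compute a set $C$ such that*

*(a) every admissible $\sigma$ vanishes on $C$;*

*(b) $p\in d+W_C$ for some $d$ with $\|d\|_\infty\le(NQ)^{40}\alpha$.*

*If $p$ has at most $\tau$ nonzero entries, this takes $n\tau^{6/7}N^{o(1)}$ operations, plus $\tau^2N^{o(1)}$ in the cut case. In the cycle case it takes $nN^{o(1)}$ operations if $\|p\|_\infty\le N^{O(1)}\alpha$. For $\alpha=0$ we also obtain the part $\sigma$ of a solution of (4).*

**Proof:** For the last claim, use (F1) to find $\sigma'\ge0$ in $q+W^\perp$ which vanishes on $C$. By (a) and (b), $p^t\sigma'=p^t\sigma$ for an admissible $\sigma$. So $\sigma'$ is optimal as well.

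Put $K=\lceil\tau^{1/7}\rceil$, $U=(NQ)^2$ and $R=U^5$. We start with $C=\emptyset$ and enlarge it while preserving (a).

*The reduced vector.* We keep a vector $d\in p+W_C$ as follows.

- In the cycle case, for each component of $C$ without the root, we place its total demand on one root arc entering it. Union–find and a heap maintain $d$.
- In the cut case, let $\mathcal J$ be the graph obtained by deleting $C$ and contracting the other arcs with $p_e=0$. Let $d$ be the reduced cost of $p$ with respect to a spanning forest of $\mathcal J$. Among $O(\log N)$ forests from Lemma 2, we take one with the fewest entries $|d_e|\ge\|d\|_\infty/R$. The graph $\mathcal J$ changes $O(\tau)$ times, and dynamic connectivity [12] detects the changes.

For each $e$ in the support of $d$, a cut or a fundamental cycle gives a $\{0,\pm1\}$-vector in $W^\perp$ which is nonzero at $e$ and vanishes on $C$ and on the rest of that support. Hence, for any $u$ supported within the support of $d$,

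$$(5)\qquad \sum_{e\notin C}|z_e|\ge\|u\|_\infty\quad\text{for all }z\in u+W_C.$$

We stop when $\|d\|_\infty\le R^4\alpha$. Otherwise we scale so that $\|d\|_\infty=1$. Each admissible $\sigma$ is then dual optimal for a problem

$$(6)\qquad\min\{q^t\xi:\ \xi\in d'+W,\ \xi_e\ge0\ (e\notin C)\}$$

with $\|d'-d\|_1\le R^{-4}$. Round $d$ toward zero to multiples of $1/R$. Call the result $\hat d$ and its support $S$. We take a *long step* if $|S|>K$ and a *short step* otherwise.

*Long steps.* Round $d$ up to multiples of $R^{-4}$, which preserves feasibility, and solve (6) for this vector by (F1). By total unimodularity and the sensitivity theorem [19, Theorem 10.5], the solution $\hat\xi$ is within $4NR^{-4}$, in each entry, of an optimal solution for $d'$. So we may add to $C$ all arcs with $\hat\xi_e>4NR^{-4}$. By (5), the new reduced vector has norm at most $R^{-3}$. If $\|p\|_\infty\le N^{O(1)}\alpha$, we use long steps only, and $O(1)$ of them suffice.

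For sparse $p$ there are at most $\tau N^{o(1)}/K$ long steps. In the cycle case, each component represented in $S$ merges with the root or with another component of nonzero demand. Thus the number of such components falls by at least $K/2$.

In the cut case, let $\gamma$ be the largest absolute cost of a cycle of $\mathcal J$, so that $1\le\gamma\le N$. Let $X_0$ be a smallest set meeting all cycles of absolute cost above $\gamma/R^2$. Its definition does not depend on the sampled forests, so Lemma 2 gives $K<|S|\le L|X_0|$. The step deletes arcs of $\mathcal J$ and splits nodes. Let $X$ consist of the deleted arcs and the arcs with an end outside the part of its node which keeps the most arc ends. Then $\mathcal J-X$ is a subgraph of the new graph, whose cycles cost at most $NR^{-3}$ in absolute value. Hence $|X|\ge|X_0|>K/L$. An end is charged only when the degree of its node is at least halved, so the sizes $|X|$ sum to $O(\tau\log N)$.

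*Short steps.* We keep a vector $x$, initially all ones, which is positive outside $C$. An arc enters $C$ when $x_e\ge U$. For an admissible $\sigma$, define

$$\Psi=\sum_{e\notin C}\Big(\frac{\sigma_ex_e}{Q}+\frac1{x_e}+\ln\frac{2U}{x_e}\Big).$$

All terms are nonnegative, and initially $\Psi\le n(2+\ln2U)<U/Q$. We shall decrease $\Psi$ for all admissible $\sigma$ at once. Then $x_e\ge U$ forces $\sigma_e<1$, which preserves (a). Also $x_e\ge1/U$ outside $C$.

Put $\kappa=1/(16\lambda K)$ and $\theta=\kappa/\lambda$. Outside $C$ we keep $\ell_e$ within a factor $1\pm\theta/4$ of $x_e^{-1}+x_e^{-2}$, and set $g_e=q_e/Q-\ell_e$. On $C$ we set $\ell_e=1/R$ and $g_e=q_e/Q$. Let $\hat g$ be defined like $g$, with $\sigma$ in place of $q$. Then $\hat g-g\in W^\perp$.

Suppose that a direction $z$ satisfies

$$(7)\qquad\|z\|_\ell\le1,\qquad \hat g^tz\le-\theta.$$

The second derivative of $1/x-\ln x$ is at most the square of its first derivative. So adding $\theta z/8$ to $x$ decreases $\Psi$ by at least $\theta^2/16$. If we can always find such a direction, there are at most $nK^2N^{o(1)}$ short steps.

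We query (F4). If $g^tv\le-\theta$, then $v$ satisfies (7). Otherwise

$$(8)\qquad|\hat g^tw|\le\kappa\|w\|_\ell\quad\text{for all }w\in W,$$

and we move along $\hat d$ instead. For $u\in\mathbb R^S$ put $\|u\|=\min\{\|z\|_\ell:z\in u+W\}$. We show below how to find $z\in\hat d+W$ and a number $\Lambda$ with

$$(9)\qquad\|z\|_\ell\le\Lambda\le4\lambda K\|\hat d\|.$$

Let $\xi$ be a basic optimal solution of (6) for the vector $d'$ belonging to $\sigma$, and let $z^*=\xi+\hat d-d'$. We have $\sigma^t\xi=0$, $\|\xi\|_\infty\le2N$ and $\|\hat d-d'\|_1\le2N/R$. Outside $C$ we have $\xi\ge0$ and $1/(3U)\le\ell\le3U^2$. Therefore

$$\hat g^tz^*\le-\|z^*\|_\ell+O(NU^2/R)\le-\tfrac34\|z^*\|_\ell,$$

since $\|z^*\|_\ell\ge1/(3U)$ by (5). Now $z-z^*\in W$ and $\|z^*\|_\ell\ge\|\hat d\|$. So (8) and (9) give

$$\hat g^tz\le-\tfrac34\|z^*\|_\ell+\kappa(\|z^*\|_\ell+\Lambda)\le-\tfrac12\|\hat d\|+\kappa\Lambda\le-\kappa\Lambda.$$

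Thus $z/\Lambda$ satisfies (7).

*Finding (9).* A linear function $h$ on $\mathbb R^S$ can be maximized over $\|u\|\le1$ within a factor $2\lambda$. The unit ball is the convex hull of two kinds of vectors: the signed unit vectors divided by $\ell_e$, and the vectors $-v_S$ with $v\in W$ and $\sum_{e\notin S}\ell_e|v_e|\le1$. For the second kind, query (F4) with gradient $h$ on $S$, gradient zero elsewhere, and lengths $1/R$ on $S$. By (5), these lengths add at most 1 to the norm of $v$. The vector $-v_S$ comes with the representative $v-v_S$.

Start with the basis of scaled unit vectors. Maximize each coordinate function of the current basis in this way. Whenever a value above 2 is found, exchange the corresponding basis vector. Each exchange doubles the absolute determinant, so by (5) there are $O(K\log N)$ exchanges. At the end, each coordinate of $\hat d$ is at most $4\lambda\|\hat d\|$ in absolute value. Combining the representatives gives (9), with $\Lambda$ the sum of the absolute coordinates.

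We use $K+2$ copies of (F4), so that every basis vector keeps its implicit direction. The vector $x$ is the sum of their accumulated vectors and an explicit vector. We take $\epsilon$ to be a small constant times $\theta/K$. After each step we refresh, in all copies, the listed arcs and the arcs of $S$. Step lengths may be rounded to $O(\log N)$ bits with negligible effect on $\Psi$.

A short step makes $O(K^2\log N)$ queries with $O(K)$ updates each. It makes at most $K$ additions, which list an amortized $K^3N^{o(1)}$ arcs. So it costs $K^4N^{o(1)}$. The total is $n(K^6+\tau/K)N^{o(1)}$, as claimed. □

## 5. Problems with few demands and few costs

We now let both the demands and the costs be real, provided that both are sparse.

**Lemma 4** *Suppose that a problem of type $(T)$ with $n$ arcs has an optimal solution. Suppose that all arcs have cost zero except for at most $\tau$ special arcs, and that every node of nonzero demand is the root or the head of a special arc from the root. Then in $(n\tau^{20/21}+\tau^{3.1})N^{o(1)}$ operations we can find a potential $\pi$ such that $c^\pi=0$ on the support of some optimal flow.*

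**Proof:** Call the ends of the special arcs *terminals*, and the other arcs *plain*. The *closure network* has the terminals as nodes. It contains the special arcs, and a costless *closure arc* $(u,v)$ whenever a plain path leads from $u$ to $v$. It is equivalent to the given problem, but we do not construct all of it. A potential on the terminals is *$\varepsilon$-optimal* if it belongs to a $(0,\varepsilon)$-solution of the closure network.

If the special costs are replaced by integers of size $N^{O(1)}$ which create no negative cycle, Lemma 3 finds an optimal potential. We use this in two operations on a given potential $y$.

*Measuring $y$.* For $\varepsilon\ge0$, perform the following test. First check that $c^y\ge-\varepsilon$ in the closure network. This needs only the largest value of $y$ reachable from each terminal. Then cut the sorted values of $y$ at the gaps larger than $\varepsilon$, and let $\hat y$ number the resulting clusters in increasing order. Choose special costs whose reduced cost under $\hat y$ is 1 if $c^y_e>\varepsilon$, and 0 otherwise. The test is passed if the feasible potential $\hat y$ is optimal for these costs. We decide this by comparing objective values.

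An $\varepsilon$-optimal $y$ passes, and a $y$ which passes is $N\varepsilon$-optimal. The outcome is monotone in $\varepsilon$, and changes only at the numbers $|y_u-y_v|$ and $|c^y_e|$ for special $e$. Binary search finds the least passing $\varepsilon$. Thus $y$ is $N\varepsilon$-optimal, and is not $\varepsilon'$-optimal for any $\varepsilon'<\varepsilon$.

*Improving $y$.* Suppose that this $\varepsilon$ is positive, and put $\delta=\varepsilon/N^4$. Now define $\hat y$ by shortening each gap in the sorted values of $y$ to at most $N^3\varepsilon$. Give each special arc the cost whose reduced cost under $\hat y$ is $\min(c^y_e,N^3\varepsilon)$, and round it up to a multiple of $\delta$.

Up to this rounding, the reduced costs below $N^3\varepsilon$ in the closure network are unchanged. The others have not increased and are still at least $N^3\varepsilon$. So there is no negative cycle, and by Lemma 1 the new optimal flows use only unchanged arcs. If $\hat y'$ is a new optimal potential, then $y'=y+\hat y'-\hat y$ is $\delta$-optimal for the original costs.

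*The rounds.* We keep a partition of the terminals into *groups*, initially one, such that every closure arc lies in a group. Put $\Delta=\tau^{19/21}$. A round has three parts.

(i) By Cohen's size estimation [8], in $nN^{o(1)}$ operations, declare each terminal *out-rich* or *out-poor*. A rich terminal reaches more than $\Delta$ terminals by plain paths, and a poor one reaches at most $4\Delta$. Define *in-rich* and *in-poor* symmetrically. Make sure that all closure arcs leaving out-poor terminals or entering in-poor terminals are known.

(ii) Form a *model network* from the special arcs, the known closure arcs, and one new node $z$ for each group. Add costless arcs $(u,z)$ for the out-rich members $u$ of the group, and $(z,v)$ for its in-rich members $v$. Every closure arc is represented by a path of at most two arcs. By [13], find the least $\eta\ge0$ whose addition to all model costs removes the negative cycles. By (F3), find an optimal potential $y$ for the increased costs.

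(iii) Measure $y$, and stop if $\varepsilon=0$. Otherwise compute the $\delta$-optimal $y'$, and cut its sorted values into clusters at the gaps larger than $2N\delta$. No closure arc leads to a higher cluster. By Lemma 1, optimal flows use closure arcs only inside clusters. Label each node by the highest cluster which it reaches by plain arcs, and delete the plain arcs between different labels. This removes exactly the closure arcs between clusters. Refine the groups by the clusters.

On stopping, let $\pi_v$ be the largest value of $y$ reachable from $v$ by plain arcs, and choose it arbitrarily if there is none. The deletions have preserved the optimal flows of the closure network, so $\pi$ has the required property.

*The number of rounds.* We claim that in (iii) some old group has more than $\Delta$ members outside its largest new part. Suppose not. Give the node $z$ of each group the value of $y'$ at a member of that largest part. A rich terminal is joined by a closure arc to a member of this part, and a cluster has width at most $2N^2\delta$. So all model arcs have reduced cost at least $-3N^2\delta$.

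Take the flow which shows that $y'$ is $\delta$-optimal, and route it in the model network. We obtain a $(0,4N^2\delta)$-solution. Hence $\eta\le4N^2\delta$. By Lemma 1, the arcs of this flow have $c^y\le8N^3\delta$. Therefore $y$ is $16N^3\delta$-optimal, which is impossible because $16N^3\delta<\varepsilon$.

Each round thus at least halves the group size of more than $\Delta$ terminals. There are $O((\tau/\Delta)\log N)$ rounds, each costing $(n\tau^{6/7}+\tau^3)N^{o(1)}$ apart from the searches in (i).

*The searches.* When a terminal first becomes out-poor, we search forward from it along plain arcs, skipping the nodes marked *dead*. Put $\Lambda=\sqrt{\tau/\Delta}$. If the search scans more than $n/\Lambda$ arcs, we run a full backward search from each of the at most $4\Delta$ terminals found, and mark the visited nodes dead.

All closure arcs into a terminal reachable from a dead node are known, so skipping loses nothing. The large searches scan disjoint sets of arcs, so there are at most $\Lambda$ of them. The total cost is $O(\tau n/\Lambda+\Lambda\Delta n)=O(n\sqrt{\tau\Delta})$. In-poor terminals are treated symmetrically. Finally, $\sqrt{\tau\Delta}=(\tau/\Delta)\tau^{6/7}=\tau^{20/21}$. □

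## 6. A stopping criterion

Let $H$ be a minor of $G$ with $n$ arcs and data $(b,c)$. Restrict $x^*$ and $s^*$ to $H$, and suppose that for some unknown $y^\circ$,

$$(10)\qquad\|Ax^*-b\|_1\le\alpha,\qquad\|c^{y^\circ}-s^*\|_\infty\le\beta.$$

Then $(x^*,y^\circ)$ is an $(\alpha,\beta)$-solution. For a potential $\pi$, let $H^\pi$ be the set of arcs with $|c^\pi_e|\le\beta$. In this section, $a\lesssim a'$ means $a\le N^{O(1)}a'$ with an absolute exponent.

**Lemma 5** *Suppose that (10) holds, and that $b$ has at most $t$ nonzero entries or $\|b\|_\infty\le N^{O(1)}\alpha$. Given $\pi$, there is a test with $nt^{6/7}N^{o(1)}$ operations which either fails or returns, for each arc of $H$, a true statement $x^*_e\le N^{\gamma_0}\alpha$ or $s^*_e\le N^{\gamma_0}\beta$. Here $\gamma_0$ is an absolute constant. The test does not fail if some $(\alpha,\beta)$-solution has its flow supported in $H^\pi$.*

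**Proof:** Form an auxiliary problem with demands $b$. Its arcs are those of $H^\pi$, at cost 0, and arcs in both directions between a new root and every node, at cost 1. For $\gamma\ge\alpha$, apply Lemma 3 with $Q=N$ and accuracy $\gamma$. If the resulting set $C$ contains a root arc, the test fails.

Otherwise, add the reverse of each arc of $C$ to $H^\pi$, and call the strongly connected components *blocks*. Let $H(\gamma)$ be the set of arcs of $H^\pi$ inside blocks. By Lemma 3(b), each block has total demand $\lesssim\gamma$ in absolute value. We need two facts.

*(A) Some $\hat x\ge0$ supported in $H(\alpha)$ has $\|A\hat x-b\|_1\lesssim\alpha$.*

A basic optimal auxiliary potential takes values in $\{0,\pm1\}$ and is constant on the components of $C$. So the optimal value, which is the flow on the root arcs, is $\lesssim\alpha$. The arcs between blocks form an acyclic graph, and hence carry flow $\lesssim\alpha$. Dropping these two kinds of flow proves (A).

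*(B) Let $\eta\ge\beta$. If a $(\gamma,\eta)$-solution $(x,y)$ has $x$ supported in $H^\pi$, then $C$ has no root arc and $|c^y|\le3N\eta$ on $H(\gamma)$.*

The zero potential is optimal for the demand $Ax$, which excludes root arcs. The function $y-\pi$ rises by at most $2\eta$ along an arc of $H^\pi$. It changes by at most $2\eta$ along an arc used by $x$. Consider a gap larger than $2\eta$ in its sorted values. The indicator of the nodes above the gap is a feasible auxiliary potential complementary to $x$. By Lemma 3(a) it is constant on the components of $C$, and hence on blocks. Thus $y-\pi$ varies by at most $2N\eta$ in a block, which proves (B).

The test computes $H(\alpha)$. It then uses (F2) to seek $y$ with $c^y\ge-3N\beta$ on $H$ and $c^y\le3N\beta$ on $H(\alpha)$. It fails if none is found within the time bound. By (B), no failure occurs under the stated condition.

If $y$ is found, then by (A) both $(\hat x,y)$ and $(x^*,y^\circ)$ are $(\alpha',3N\beta)$-solutions, for a known $\alpha'$ with $\alpha\le\alpha'\lesssim\alpha$. Put $\eta=6N^2\beta$ and $\gamma=3N\alpha'$. Drop from $\hat x$ its entries up to $\alpha'$. By Lemma 1, the remaining flow forms a $(\gamma,\eta)$-solution with each of $y$ and $y^\circ$. So by (B), both $|c^y|$ and $|c^{y^\circ}|$ are $\lesssim\beta$ on $H(\gamma)$.

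Let $H'$ consist of the arcs with $c^y_e\le\eta$ and of both directions of the arcs in $H(\gamma)$. There are three cases for an arc $e$ of $H$.

- If $e\notin H'$, then $x^*_e\le\alpha'$ by Lemma 1.
- If $e$ lies on a directed cycle of $H'$, that cycle has cost $\lesssim\beta$, as we see from $y$. Under $y^\circ$, every other arc of the cycle contributes at least $-N^{O(1)}\beta$. Hence $s^*_e\lesssim\beta$.
- Otherwise $e$ crosses a directed cut of $H'$, whose sides are unions of blocks. Their total demands are $\lesssim\alpha$ in absolute value, and the arcs outside $H'$ carry at most $\alpha'$ each. Hence $x^*_e\lesssim\alpha$. □

## 7. Processing a cell

Put $\Gamma=9N^{\gamma_0+2}$, with $\gamma_0$ a positive integer. We process the cell $(i,j)$ in at most 12 *flow stages*, each consisting of at most 12 *cost stages*. The stages use a working copy of the bounds. Even stages make the data sparse, and odd stages make them small integers.

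**Flow stage $h$** $(0\le h\le11)$. Put $\omega_0=\Gamma^h\beta_{j+1}$. The stage starts with separation at $(\mu_h,\omega_0)$, where $\mu_0=\alpha_{i-2}$ by (3). Contract the arcs with $\bar s_e\le\omega_0$.

- If $h$ is even, let $a$ be the maximum of $\alpha_{i+1}$ and the $(t+1)$-th largest absolute demand. Replace the demands of size at most $a$ by zero.
- If $h$ is odd, let $a=\max(\alpha_{i+1},\Gamma^{-37}\mu_h)$. Round the demands to multiples of $a$.

Here and below, a missing order statistic counts as zero. We then run the cost stages.

**Cost stage $l$** $(0\le l\le11)$. The stage starts with separation at $(\Gamma^la,\nu_l)$, where $\nu_0=\beta_{j-2}$. Delete the arcs with $\bar x_e\le\Gamma^la$, and reduce the unrounded costs with respect to a spanning forest.

- If $l$ is even, take the best of $O(\log N)$ forests from Lemma 2, minimizing the $(\lfloor Lt\rfloor+1)$-th largest absolute reduced cost. Let $\omega$ be the maximum of this number and $\omega_0$. Replace the costs of size at most $\omega$ by zero.
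- If $l$ is odd, take any forest and let $\omega=\max(\omega_0,\Gamma^{-37}\nu_l)$. Round the costs to multiples of $\omega$.

The resulting data on the minor $H$ satisfy (10) with $\alpha=3N\Gamma^la$ and $\beta=3N\omega$. Every arc of $H$ has $x^*_e\le\mu_h$ and $s^*_e\le\nu_l$. So the multiples which occur in odd stages have size $N^{O(1)}$.

We find a potential $\pi$ as described below, and apply Lemma 5 with the parameters $(3N\alpha,2N\beta)$. This gives separation at $(\Gamma^{l+1}a,\Gamma\omega)$. Put $\nu_{l+1}=\min(\nu_l,\Gamma\omega)$.

If $\omega=\omega_0$, the flow stage ends, and we put $\mu_{h+1}=\min(\mu_h,\Gamma^{12}a)$. If also $a=\alpha_{i+1}$, then by (1) the cell is settled. If the twelfth stage of either kind finishes without such an ending, we propose a level.

**Lemma 6** *In the last case we can find a level which respects (1), and which splits an interval between consecutive levels into two parts. Each part contains at least $t/2$ of the values $x^*_e$ for a flow level, or of the values $s^*_e$ for a cost level.*

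**Proof:** Suppose that all 12 flow stages had $a>\alpha_{i+1}$, and consider an even $h$. Then $t+1$ nodes have absolute demand at least $a$. Each is incident with an uncontracted arc of $G$ having $a/N\le x^*_e\le\mu_h$. The odd stage which follows gives $\mu_{h+2}\le\Gamma^{-13}a$. Hence $(\mu_{h+2},\mu_h]$ contains at least $t/2$ values $x^*_e$, and $\mu_{h+2}\le\Gamma^{-12}\mu_h$.

These six intervals lie between $\alpha_{i+1}$ and $\alpha_{i-2}$. Only the levels $\alpha_{i-1}$ and $\alpha_i$ can lie in the six sets $[\mu_{h+2},\mu_h)$. So two consecutive sets contain no level, and we propose their common endpoint.

Suppose instead that all 12 cost stages had $\omega>\omega_0$, and consider an even $l$. Let $s'$ be the $(t+1)$-th largest value of $s^*$ on $H$. A reduced cost is a signed sum of $s^*$ around a cycle of $G$. So Lemma 2, applied to the $t$ largest values, gives $\omega\le N\max(s',\omega_0)$.

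If $s'\le\omega_0$, the next stage would have ended the flow stage. Hence $\omega/N\le s'\le\nu_l$, while $\nu_{l+2}\le\Gamma^{-35}\omega$. So $(\nu_{l+2},\nu_l]$ contains at least $t$ values $s^*_e$, and we conclude as before. □

It remains to find $\pi$. Let $M=t^{5/2}$, and let $Z_j$ be the set of all arcs of $G$ with $\beta_{j+1}<\bar s_e\le\beta_{j-2}$ at the start of Step 3. The cell is *small* if $|Z_j|\le M$, and *large* otherwise.

**An exact problem.** Add $N\beta$ to each nonzero cost. By (10), no negative cycle remains.

If $h$ is odd, use (F1) to find a flow $x^0\ge0$, integral in units of $a$, which minimizes $\|Ax^0-b\|_1$. The minimum is at most $\alpha$. Replace $b$ by $Ax^0$.

If $h$ is even, join a root in both directions to the at most $t$ nodes of nonzero demand. Give these arcs a common cost exceeding the sum of the absolute costs; for odd $l$ take the next multiple of $\omega$. An optimal flow then minimizes the total flow on root arcs. This total is at most $2\alpha$, as we see by dropping from $x^*$ the paths with an end at a node of zero demand.

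In both cases an optimal pair gives a $(2\alpha,N\beta)$-solution on $H$. So the test of Lemma 5 succeeds for any $\pi$ which makes the support of an optimal flow costless in the exact problem.

**Large cells.** We obtain such a $\pi$ from the following table. When a method returns an optimal flow, we take $\pi$ from a spanning forest of its support.

| | $l$ even | $l$ odd |
|---|---|---|
| $h$ even | Lemma 4 | Lemma 3, cycle case, accuracy 0 |
| $h$ odd | Lemma 3, cut case, accuracy 0 | (F1) |

In each case $\tau=tN^{o(1)}$. A large cell with $n$ arcs therefore costs $(nt^{20/21}+t^{3.1})N^{o(1)}$.

**Small cells.** Here the additive term would be too expensive, so we first make a guess. The *stamp* of an arc is the last iteration in which Step 4 changed $\bar s_e$, or 0 if there is none. Take a spanning forest of $H$ which prefers late stamps. Let $\pi$ make it costless, and apply the test. If the test fails, we solve the exact problem by (F3) in $M^2N^{o(1)}$ operations, and call the cell *bad*.

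**Lemma 7** *A bad cell $(i,j)$ contains arcs $f$ and $g$ such that $s^*_f>\beta_{j+1}$, $x^*_g>\alpha_{i+1}$, and the stamp of $g$ is not later than that of $f$.*

**Proof:** Consider a stage in which the guess failed. Suppose that no arc $g$ with $x^*_g>\alpha$ has an arc $f$ with $s^*_f>\beta$ on its fundamental cycle. By (10), all these arcs $g$ have $|c^\pi_g|\le2N\beta$. Dropping the other entries of $x^*$ gives a $(3N\alpha,2N\beta)$-solution supported on them. The test would then have succeeded.

So such arcs $f$ and $g$ exist. They are distinct by complementarity. Thus $f$ is a forest arc on the fundamental cycle of $g$, which gives the assertion on the stamps. □

## 8. Computational complexity

**Theorem 8** *There is a randomized algorithm which solves $(P)$ with arbitrary real data, or shows that it is infeasible. Its answer is always correct, and it uses $O(|E|^{2-1/400})$ arithmetic operations and comparisons in expectation. For rational data the numbers have polynomial length.*

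We need two more lemmas.

**Lemma 9** *The numbers of levels and of iterations are $O(N/t)$.*

**Proof:** By Lemma 6, once a list has received a level, each of its intervals contains at least $t/2$ of the at most $N$ values $x^*_e$ or $s^*_e$. Each iteration inserts a level or increases $k$, and $k\le I+J$. □

**Lemma 10** *There are $O((N/t)^{3/2}M^2)$ bad cells in total.*

**Proof:** Put $r=N/t$. Each iteration has at most one cell which proposes a level, so we need only count the bad cells which are settled. Each pair of levels is settled at most once.

Divide the iterations into $O(\sqrt r)$ epochs of $\lceil\sqrt r\rceil$ iterations. A level is *disturbed* in an epoch if, at the end of that epoch, it is within two positions of a level inserted during it. There are $O(\sqrt r)$ disturbed levels per epoch. A level serves as $\alpha_i$ or $\beta_j$ for at most one cell per iteration. So $O(r^{3/2})$ cells have a disturbed $\alpha_i$ or $\beta_j$.

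Fix an epoch and an undisturbed cost level. The values $\beta_{j-2},\dots,\beta_{j+1}$ around it are constant during the epoch. Write $Z$ for the corresponding set $Z_j$, which changes with the bounds. Consider the bad cells of the epoch which have this cost level and an undisturbed flow level. Choose $f$ and $g$ for each of them by Lemma 7.

Since $s^*_f>\beta_{j+1}$, an arc $f$ never leaves $Z$. At the last of these cells we have $|Z|\le M$. Hence there are at most $M$ choices for $f$. For each $f$ there are at most three values of $\bar s_f$, and so at most three stamps.

Fix $f$ and its stamp, and look at the first of our cells in which they occur. If $g$ occurs with them at that time or later, then $\bar s_g$ has not changed since $f$ was stamped. So $g$ already belonged to $Z$ at that first cell, where $|Z|\le M$. Thus there are at most $M$ choices for $g$.

Finally, $\alpha_{i+1}<x^*_g\le\alpha_{i-2}$ holds for at most three undisturbed flow levels $\alpha_i$. This gives at most $9M^2$ bad cells for each epoch and cost level. There are $O(r^{3/2})$ such combinations. □

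**Proof of Theorem 8:** In one iteration, an arc belongs to at most three sets $Z_j$. So the cells have $O(N)$ arcs in total, even when each is counted as having at least $t$. At most $3N/M$ of them are large. The contracted sets are nested, so all cells can be built by one union–find pass in $N^{1+o(1)}$ operations.

Apart from the exact solutions in bad cells, an iteration therefore costs

$$\big(Nt^{20/21}+(N/M)\,t^{3.1}\big)N^{o(1)}=Nt^{20/21}N^{o(1)}.$$

By Lemmas 9 and 10, the total is

$$\big(N^2t^{-1/21}+(N/t)^{3/2}M^4\big)N^{o(1)}=\big(N^{2-1/378}+N^{2-1/36}\big)N^{o(1)}.$$

At termination, the set $E_0=\{e:\bar s_e=0\}$ supports $x^*$, and every feasible flow on $E_0$ is optimal. To find one, we run the algorithm again on $E_0$, with independent costs drawn uniformly from $\{1,\dots,4N\}$.

The new optimal flow is unique with probability at least $3/4$, by the isolation argument of [10]. Indeed, when the other costs are fixed, at most one value of $c_e$ admits both an optimal flow with $x_e=0$ and one with $x_e>0$. Two different basic optimal flows have different supports, and so would produce such an arc.

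In the analysis of the second run, choose $s^*$ strictly complementary to this unique flow. We can keep $s^*\le\beta_0$ by choosing it close to a basic optimal dual solution. The final set $\{e:\bar s_e=0\}$ is then exactly the support of the flow. This is a forest, on which the flow is found by eliminating leaves.

We check feasibility, and certify optimality for $(T)$ by applying (F2) to the residual network. If a check fails or the operation bound is exceeded, we start again. Each attempt succeeds with probability at least $1/2$, and a wrong answer is never returned.

The real data are only added, subtracted, compared, and multiplied or divided by integers of $O(\log N)$ bits. Every rounding has a quotient of size $N^{O(1)}$ and is done by binary search. The other numbers, used in Sections 3 and 4, have length polynomial in $N$. Hence all numbers have polynomial length on rational input. □

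## 9. Conclusions

We have shown that the minimum cost flow problem with arbitrary real data can be solved in $O(|E|^{2-1/400})$ expected operations. Thus the quadratic bound of [17] is not a barrier, even for sparse networks.

The algorithm is randomized, and the gain in the exponent is small. It uses scaling extensively, so it is not the scaling-free interior point method whose difficulty was noted in [16]. The gain is limited by the factor $K^6$ in Lemma 3, by the searches in Lemma 4, and by the count in Lemma 10. We do not know whether an almost linear strongly polynomial bound is possible.
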